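# THE SIMULATION COST OF FREE CHOICE AMONG SIMILAR-PERFORMING ACTIONS IN DISCOUNTED MARKOV DECISION PROCESS MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation model can offer a decision maker sets of actions that perform like a benchmark. Such sets should rarely refuse a policy that is tied with the benchmark, and no sequence of choices from them should change the expected reward by more than $\varepsilon$. This paper determines, up to logarithmic factors, the worst-case number of simulator calls needed for both guarantees. The setting is a discounted Markov decision process (MDP) with $S\ge5$ states, $A\ge3$ actions, rewards in $[0,1]$, and effective horizon $H\ge8$, where $\varepsilon$ and the error probability are at most $1/10$. If the benchmark is a control policy whose action must always be offered, the cost is $SH^3(A+H^2)/\varepsilon^2$ for Markov sets and $SH^3(A+\min\{S,H\})/\varepsilon^2$ for history-dependent sets. If the benchmark is an optimal policy, the costs are $SAH^5/\varepsilon^2$ and $SAH^3/\varepsilon^2$, respectively.

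## 1 INTRODUCTION

Markov decision process (MDP) models often advise a person who keeps the final say. A physician, for instance, may want to know which treatments can replace the one in a clinical guideline. Marrero (2022) answers this question by simulating each action and retaining those that do not differ significantly from the guideline's action, called the control. Each comparison assumes that the guideline is followed afterward. However, a physician who receives a set at every visit may depart from the guideline at every visit. Differences too small to detect one at a time can then add up to a large loss. This paper asks how much simulation is needed before the sets can be used freely.

Earlier research treats the two sides of this question separately. On the statistical side, Ertefaie et al. (2016), Marrero et al. (2021), and Marrero (2022) control the probability of discarding a good alternative. On the performance side, Fard and Pineau (2011) and Tang et al. (2020) construct sets from which every selection is near-optimal. Fard and Pineau (2011, Section 3.2) leave sets that reflect statistical uncertainty for future work. Recently, Song and Marrero (2026) observed that Marrero (2022) leaves cumulative effects unresolved, and they certified cumulative loss over a given family of plausible models. I am not aware of a previous characterization of the simulation effort needed to control both errors together.

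Two other lines of work are relevant. Learning one $\varepsilon$-optimal policy takes order $SAH^3/\varepsilon^2$ calls, up to logarithms (Azar et al. 2013; Agarwal et al. 2020; Zurek and Chen 2026). Restricting actions through advantages or a running budget is an established device in safe reinforcement learning (Garcelon et al. 2020; Wagener et al. 2021). In particular, Heck et al. (2026) study history-dependent restrictions in known models and show that a safe restriction cannot always admit every safe policy. The present paper allows a small probability of refusal and a gap between two tolerances.

### 1.1 Contributions

Under the assumptions in the abstract, the contributions are as follows.

1. **Matching upper and lower bounds on simulation cost.** Table 1 gives the minimax cost of four versions of the problem. The lower bounds apply to every adaptive sampling procedure.
2. **A procedure that attains the bounds.** Its history-dependent version keeps a running balance of estimated gains and losses. Against a control, with few states, it also uses the decision maker's choices to correct its value estimates.
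3. **The range of policies that can be admitted.** The sets can admit all deterministic stationary policies within about $\varepsilon/\kappa$ of the benchmark. Up to logarithms, this range cannot be enlarged even if the model is known.

Table 1: Minimax cost up to logarithmic factors (Theorems 1 and 2).

| Benchmark | Sets | Compounding factor $\kappa$ | Simulator calls |
|---|---|---|---|
| Control | Markov | $H$ | $SH^3(A+H^2)/\varepsilon^2$ |
| Control | History-dependent | $\sqrt{\min\{S,H\}}$ | $SH^3(A+\min\{S,H\})/\varepsilon^2$ |
| Best | Markov | $H$ | $SAH^5/\varepsilon^2$ |
| Best | History-dependent | $1$ | $SAH^3/\varepsilon^2$ |

Existing methods give the two extremes. Estimating all action values to accuracy of order $\varepsilon/H$ and thresholding them, as in the additive baseline of Tang et al. (2020), costs $SAH^5/\varepsilon^2$. The lower bound $SAH^3/\varepsilon^2$ is essentially that of Azar et al. (2013). This paper closes the gap of $H^2$ in all four cases.

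### 1.2 Organization of the Paper

Section 2 defines the two guarantees. Sections 3 and 4 describe and analyze the procedure. Section 5 presents the models behind the lower bounds, and Section 6 concludes. Appendix A contains the proofs.

## 2 OVERVIEW AND BACKGROUND

### 2.1 Markov Decision Process Models

The notation is as follows.

- $\mathcal S,\mathcal A$: finite sets of states and actions, of sizes $S$ and $A$.
- $\gamma$: discount factor, with effective horizon $H:=1/(1-\gamma)$.
- $r(s,a)$, $P(\cdot\mid s,a)$: unknown mean reward and next-state distribution. I write $Pv(s,a):=\sum_{s'}P(s'\mid s,a)v(s')$.
- $h_t:=(s_0,a_0,\dots,s_t)$: history at decision epoch $t\ge0$.
- $V^\nu(s)$: expected discounted reward from $s$ of a policy $\nu$, which may be randomized and history-dependent.
- $\|\cdot\|$: maximum norm.

A simulator call at $(s,a)$ returns a reward in $[0,1]$ and a next state, using fresh, unobserved randomness. Throughout, $S\ge5$, $A\ge3$, $H\ge8$, and $\varepsilon,\alpha\in(0,1/10]$.

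For $v\in\mathbb R^S$, define the residual $\rho_v(s,a):=r(s,a)+\gamma Pv(s,a)-v(s)$. Telescoping gives the performance difference identity (Kakade and Langford 2002):

$$V^\nu(s_0)-v(s_0)=\mathbb E^\nu\sum_{t\ge0}\gamma^t\rho_v(s_t,a_t).\tag{1}$$

### 2.2 Multiple Comparisons with a Control and with the Best

I consider the two classical benchmarks of multiple comparisons (Hsu 1996).

- **Control.** A deterministic stationary policy $\pi$ is given. Set $V:=V^\pi$, $\mathcal R(s):=\{\pi(s)\}$, and $D:=1$.
- **Best.** Set $V:=\max_\nu V^\nu$, $\mathcal R(s):=\mathcal A$, and $D:=A$.

In both cases, $V$ is the optimal value when actions are restricted to $\mathcal R(s)$. The $SD$ pairs $(s,a)$ with $a\in\mathcal R(s)$ are called *benchmark pairs*.

### 2.3 Sets of Similar-Performing Actions

A *set rule* $\Pi$ assigns a nonempty set of actions to each history. It is *Markov* if $\Pi(h_t)$ depends only on $t$ and $s_t$. With a control, I require $\pi(s_t)\in\Pi(h_t)$ for every history. The sets of Marrero (2022) have both properties. A policy *complies* with $\Pi$ if it selects only offered actions.

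**Definition 1** A policy $\mu$ is a *$\delta$-match* if there is a vector $W$ with $\|W-V\|\le\delta$ such that $\mu$ uses only pairs with $\rho_W(s,a)=0$.

Every deterministic stationary policy with $\|V^\mu-V\|\le\delta$ is a $\delta$-match, with $W=V^\mu$. The $0$-matches are the policies that choose in any manner among actions tied with the benchmark.

**Definition 2** A simulation procedure that returns a set rule $\Pi$ is *$(\varepsilon,\delta,\alpha)$-valid* if the following hold in every MDP with the given $S$, $A$, and $\gamma$.

- **Similarity.** With probability at least $1-\alpha$, every policy $\nu$ that complies with $\Pi$ satisfies $\|V^\nu-V\|\le\varepsilon$.
- **Coverage.** For every $\delta$-match $\mu$ and every initial state, $\mathbb P(a_t\in\Pi(h_t)\text{ for all }t)\ge1-\alpha$. The probability is over the simulation and an independent trajectory of $\mu$.

Thus, coverage is simultaneous over all the visits of one patient. Similarity also holds for a decision maker who chooses a policy after seeing the simulation output.

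## 3 SIMULATION-BASED BENCHMARK EVALUATION

Let $\ell:=C_1\log(SAH/(\alpha\varepsilon))$, where the absolute constant $C_1\ge1$ is fixed in Appendix A. Define

$$K:=\begin{cases}H^2&\text{Markov sets},\\ 16&\text{history-dependent sets, best},\\ H&\text{history-dependent sets, control, }S>H,\\ S\log_2(2+8H^2)&\text{history-dependent sets, control, }S\le H.\end{cases}$$

The last case is called the *refitting case*. With $C_0:=2\cdot10^6$, set

$$\eta:=\frac{\varepsilon}{300\,\ell\sqrt K},\qquad N:=\left\lceil\frac{C_0H^3\ell^2}{\varepsilon^2}\right\rceil,\qquad N':=\left\lceil\frac{C_0H^3\ell^2}{\eta^2}\right\rceil.$$

Make $n(s,a):=N'$ calls at each benchmark pair and $n(s,a):=N$ calls at every other pair. Let $\hat r$ and $\hat P$ be the empirical model, let $\hat\rho_v$ be its residual, and put $\xi_v:=\hat\rho_v-\rho_v$. Solve

$$\hat V(s)=\max_{a\in\mathcal R(s)}\{\hat r(s,a)+\gamma\hat P\hat V(s,a)\},\qquad s\in\mathcal S,\tag{2}$$

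and let $\hat\pi(s)$ attain the maximum. With a control, $\hat\pi=\pi$.

Let $\sigma(s,a)$ be the standard deviation of $\hat V(s')$ under $P(\cdot\mid s,a)$. Let $\hat\sigma(s,a)$ be its sample standard deviation over the simulated next states. For each pair, define

$$b:=3(1+\sigma)\sqrt{\ell/n},\qquad \hat b:=3(2+\hat\sigma)\sqrt{\ell/n}.$$

Finally, let $\mathcal B:=\{v:\|v-\hat V\|\le2\eta\}$ in the refitting case and $\mathcal B:=\{\hat V\}$ otherwise.

**Proposition 1** With probability at least $1-\alpha/2$, both statements hold.

(a) At every pair, $b\le\varepsilon/4$, $b\le\hat b\le3b$, and $|\xi_v|\le b$ for all $v\in\mathcal B$.

(b) $\|\hat V-V\|\le\eta$ and $\|\hat V-V^{\hat\pi}\|\le\eta$.

## 4 SIMULATION-BASED CUMULATIVE COMPARISONS

The Markov version of the procedure returns

$$\Pi(s):=\{a:|\hat\rho_{\hat V}(s,a)|\le\hat b(s,a)+4\eta\}.\tag{3}$$

The history-dependent version keeps a balance $L_t$ and a vector $v_t\in\mathcal B$, starting from $L_0=0$ and $v_0=\hat V$. Let $v_{t+1}^a$ be the vector that will be used next if action $a$ is selected. The charge for $a$ and the updates are

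$$c_t(a):=\hat r(s_t,a)+\gamma\hat Pv^a_{t+1}(s_t,a)-v_t(s_t),\qquad L_{t+1}:=L_t+\gamma^tc_t(a_t),\qquad v_{t+1}:=v^{a_t}_{t+1}.$$

As long as $|L_u|\le\varepsilon/2$ for all $u\le t$, the procedure offers

$$\Pi(h_t):=\{\hat\pi(s_t)\}\cup\{a:|c_t(a)|\le\varepsilon,\ |L_t+\gamma^tc_t(a)|\le\varepsilon/2\}.\tag{4}$$

Otherwise, it offers only $\hat\pi(s_t)$.

Outside the refitting case, $v_t=\hat V$ at all times, so the rule needs only the epoch, the state, and the balance. In the refitting case, put

$$\phi_u:=\gamma\hat P(\cdot\mid s_u,a_u)-\mathbf 1_{s_u},\qquad \Lambda_t:=H^{-1}I+\sum_{u<t}\gamma^u\phi_u\phi_u^\top,$$

where $\mathbf 1_s$ is a coordinate vector. Let $i\le t$ be the index of the latest fit, initially $0$. If $\det\Lambda_{t+1}\le2\det\Lambda_i$, keep $v_{t+1}=v_t$. Otherwise, make a new fit with index $t+1$:

$$v_{t+1}\in\arg\min_{v\in\mathcal B}\sum_{u\le t}\gamma^u\hat\rho_v(s_u,a_u)^2.\tag{5}$$

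Ties are broken by least Euclidean norm. Applying this update with $a_t=a$ defines $v^a_{t+1}$ before $s_{t+1}$ is observed. The determinant schedule comes from Abbasi-Yadkori et al. (2011). The reason for (5) is that each action of a $\delta$-match reveals a linear equation satisfied by its value function.

### 4.1 Analysis of the Procedure

The balance enforces similarity. The main difficulty is to show that estimation errors rarely exhaust it when the decision maker follows a good policy. The next proposition, which bounds the net drift of a bounded process by a fraction of its gross drift, supplies the required cancellation.

**Proposition 2** Let $X_t$ be adapted to a filtration $(\mathcal F_t)$, with $|X_t|\le B$. Put $d_t:=\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t$ and $G_t:=\sum_{u<t}|d_u|$. For fixed $K,\ell\ge1$, with probability at least $1-3e^{-\ell}$,

$$\Big|\sum_{u<t}d_u\Big|\le\frac{2G_t}{\sqrt K}+13B\ell\sqrt K\qquad\text{for all }t.$$

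**Theorem 1** Under the assumptions of Section 2, the procedure is $(\varepsilon,\delta,\alpha)$-valid for every $\delta\le\eta$ in each case of Table 1. For absolute constants $c,C>0$, it holds that $\eta\ge c\,\varepsilon/(\kappa\ell^{3/2})$, and the number of simulator calls is at most

$$C\ell^5\,\frac{SH^3(A+D\kappa^2)}{\varepsilon^2}.$$

## 5 CASE STUDY: WORST-CASE MODELS

### 5.1 Markov Decision Process Formulation

Three stylized models show that Theorem 1 cannot be improved beyond logarithms. Each has deterministic rewards and an absorbing *sink* with zero reward. Unused states are also sinks.

For $|u-H/2|\le1/2$, say that an action *holds at $u$* if it pays $1$, keeps the current state with probability $p(u):=(1-1/u)/\gamma$, and otherwise moves to the sink. Repeating this action has value $u$. It is the self-loop of Azar et al. (2013), and it can be read as a maintenance treatment with a small risk of an adverse event.

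**Independent treatments.** There are $S-1$ non-sink states, and every action at these states holds at $H/2$.

**Switching treatments.** There are $\lfloor(S-1)/4\rfloor$ blocks with states $x_1,x_2,e_1,e_2$. Put $\Delta:=7\varepsilon/H$ and $q:=1-2/H$. At $x_i$, one non-control action, *switch*, pays $1/2-\gamma\Delta$ and moves to $x_{3-i}$. The other actions hold at $H/2$. At $e_i$, every action pays zero, stays with probability $q$, and otherwise moves to $x_i$.

**Staged treatments.** Let $k:=\lfloor\min\{S,H\}/8\rfloor$, and suppose $k\ge2^{14}$. Put $\Delta:=32\varepsilon/\sqrt k$. There are $k$ layers, each containing $w:=\lfloor(S-2)/(2k)\rfloor$ indices $j$, for a total of $J:=kw\ge S/8$ indices. Index $j$ has a parameter $\theta_j\in\{-1,0,1\}$ and two states $(j,z)$, $z=\pm1$.

At $(j,z)$, two non-control actions $y=\pm1$ pay $1/2+y\Delta$ and move to a uniform state of the next layer. From the last layer, they move to a state where all actions hold at $H/2$. The other actions at $(j,z)$, including the control, hold at $H/2+z\theta_j\Delta$. The control's value averages $H/2$ on each layer, so

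$$\rho_V((j,z),y)=\Delta(y-z\theta_j).\tag{6}$$

### 5.2 Lower Bounds

**Theorem 2** Under the assumptions of Section 2, there are absolute constants $c,C>0$ such that the following hold in each case of Table 1.

(a) Every $(\varepsilon,0,\alpha)$-valid procedure, including adaptive and randomized procedures, needs at least $c\,SH^3(A+D\kappa^2)/\varepsilon^2$ calls in the worst case.

(b) If $\delta\ge C\varepsilon/\kappa$, no $(\varepsilon,\delta,\alpha)$-valid procedure exists, even if it is given the true model.

Both statements remain true if similarity is weakened to $V^\nu\ge V-\varepsilon$.

### 5.3 Insights from the Bounds

The comparisons here ignore logarithms. For Markov sets, fixing a control in advance saves a factor of $\min\{A,H^2\}$ relative to comparison with the best. This quantifies the statistical advantage of a control noted by Marrero (2022).

History dependence reverses the ordering. Against the best, all charges have the same sign, and free choice among near-optimal policies costs no more than learning one of them. Against a control, charges have both signs, so a persistent small loss can hide among their fluctuations. Comparison with a control is then more expensive by a factor of $1+\min\{S,H\}/A$. The improvement from $\kappa=H$ to $\kappa=\sqrt H$ resembles advanced composition in differential privacy (Dwork et al. 2010).

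## 6 CONCLUSIONS

This paper characterized, up to logarithmic factors, the simulation cost of action sets that can be used at every epoch of a finite discounted MDP. Remembering earlier choices reduces this cost by up to a factor of $H^2$. It also widens the range of policies that can be admitted.

The results have several limits. They are worst-case statements, and the constants have not been optimized for practice. Similarity concerns expected discounted reward from each initial state, rather than reward conditional on a later history. The staged lower bound uses the requirement that the control is always offered. Theorem 1 covers discounted finite-horizon models with rewards in $[0,1]$ once the epoch is added to the state, but I do not claim that it is sharp for that subclass. Sharp finite-horizon rates and the effect of common random numbers are natural next questions.

## A PROOF OF ANALYTICAL RESULTS

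I use the following standard inequalities. Consider $n$ independent, identically distributed variables in $[0,R]$ with standard deviation $\sigma$. Each of these bounds fails with probability at most $2e^{-\ell}$:

- The sample mean has error at most $R\sqrt{\ell/n}$ (Hoeffding's inequality).
- The sample mean has error at most $\sigma\sqrt{2\ell/n}+R\ell/n$ (Bernstein's inequality).
- The sample standard deviation has error at most $R\sqrt{2\ell/(n-1)}$ (Maurer and Pontil 2009, Theorem 10).

An empirical distribution on $S$ points has $1$-norm error at most $\sqrt{2(S+\ell)/n}$, except with probability $e^{-\ell}$ (Weissman et al. 2003).

Let $M$ be a martingale with $M_0=0$, increments bounded in absolute value by $R$, and predictable variation $\langle M\rangle$. For fixed $0<\lambda\le1/R$, with probability at least $1-e^{-\ell}$ (Freedman 1975),

$$M_t\le\lambda\langle M\rangle_t+\ell/\lambda\qquad\text{for all }t.\tag{7}$$

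### A.1 Upper Bounds

In arguments about trajectories, the simulation output is fixed and $\mathcal F_t$ is generated by $(h_t,a_t)$. Write $b_t:=b(s_t,a_t)$, $\sigma_t:=\sigma(s_t,a_t)$, and $\beta:=\varepsilon/50$. Call a pair *regular* if $\hat\rho_{\hat V}(s,a)\le1/2$. The following lemma adapts the total variance argument of Azar et al. (2013).

**Lemma 1** Suppose that statement (a) of Proposition 1 holds. Under any policy, let $\tau\le\infty$ be a stopping time such that $(s_t,a_t)$ is regular for $t<\tau$. Put $Z:=H\sum_{t<\tau}\gamma^tb_t^2$. Then

$$\sum_{t<\tau}\gamma^tb_t\le\sqrt Z,\qquad \mathbb EZ\le\beta^2,\qquad \mathbb P(Z>\beta^2)\le e^{-\ell}.$$

If only benchmark pairs are used, $\beta$ can be replaced by $\eta$.

*Proof.* The first claim is the Cauchy–Schwarz inequality. At a regular pair, $\gamma P\hat V-\hat V(s)\le\hat\rho_{\hat V}+b\le1$, and hence $P\hat V\le\hat V(s)+2$. For $f:=H-\hat V\in[0,H]^S$, this gives $f(s)^2-(Pf)^2\le4H$. Therefore,

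$$\sigma^2=P(f^2)-(Pf)^2\le\gamma P(f^2)-f(s)^2+5H.$$

Put $\Sigma_t:=\sum_{u<t\wedge\tau}\gamma^u\sigma_u^2$. Telescoping yields $\Sigma_t\le6H^2+M_t$, where

$$M_t:=\sum_{u<t\wedge\tau}\gamma^{u+1}\big[P(f^2)(s_u,a_u)-f(s_{u+1})^2\big]$$

is a martingale. Thus $\mathbb E\Sigma_\infty\le6H^2$.

The increments of $M$ are bounded by $H^2$. Squaring is $2H$-Lipschitz on $[0,H]$, so $\langle M\rangle_t\le4H^2\Sigma_t$. By (7) with $\lambda=1/(8H^2)$, it follows that $\Sigma_\infty\le28H^2\ell$ with probability at least $1-e^{-\ell}$.

Finally, $Z\le18H\ell(H+\Sigma_\infty)/N$, and $522H^3\ell^2/N\le\beta^2$. This proves both bounds on $Z$. For benchmark pairs, replace $N$ by $N'$. □

*Proof of Proposition 1.* The dependence between $\hat V$ and $\hat P$ is handled by the absorbing-state method of Agarwal et al. (2020). Fix $(s,a)$ and let $n=n(s,a)$. For $u\in[0,H]$, let $v^u$ satisfy $v^u(s)=u$ and equation (2) at all other states. Then $v^u\in[0,H]^S$ is independent of the calls at $s$. By contraction, $\|v^u-v^{u'}\|\le|u-u'|$ and $v^{\hat V(s)}=\hat V$.

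Apply the Bernstein and standard deviation bounds to $v^u(s')$ for each $u\in\{0,H/n,\dots,H\}$. Apply Hoeffding's bound to the reward and the $1$-norm bound to $\hat P$. Over all pairs, the failure probability is at most $SA(4N'+7)e^{-\ell}$. Since $K\le2H^2$, we have $N'=O(H^5\ell^4/\varepsilon^2)$. Fix $C_1$ large enough that the failure probability is at most $\alpha/2$. In particular, $4e^{-\ell}\le\alpha/2$.

Passing from the nearest grid point to $\hat V$ changes $(\hat P-P)v$ and each standard deviation by at most $2H/n$. Because $H\sqrt{\ell/n}\le10^{-3}\varepsilon$, it follows that

$$|\xi_{\hat V}|\le2(1+\sigma)\sqrt{\ell/n},\qquad|\hat\sigma-\sigma|\le1,\qquad b\le\varepsilon/4.$$

In the refitting case, $\eta\sqrt S\le1/4$. Every $v\in\mathcal B$ then satisfies

$$|\xi_v-\xi_{\hat V}|\le2\eta\sqrt{2(S+\ell)/n}\le\sqrt{\ell/n}.$$

This proves (a).

At benchmark pairs, $\hat\rho_{\hat V}\le0$, with equality for $\hat\pi$. Identity (1) and Lemma 1 give $\|V^{\hat\pi}-\hat V\|\le\eta$. They also give $V^\nu\le\hat V+\eta$ for every policy $\nu$ restricted to benchmark pairs. Hence $\hat V-\eta\le V^{\hat\pi}\le V\le\hat V+\eta$, which proves (b). □

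*Proof of Proposition 2.* Put $q_u:=\operatorname{Var}(X_{u+1}\mid\mathcal F_u)$ and $Q_t:=\sum_{u<t}q_u$. Then

$$\mathbb E[X_{u+1}^2\mid\mathcal F_u]-X_u^2\ge q_u-2B|d_u|.$$

Summing gives $Q_t\le2BG_t+B^2+M'_t$, where $M'_t:=\sum_{u<t}(\mathbb E[X_{u+1}^2\mid\mathcal F_u]-X_{u+1}^2)$. This martingale has increments bounded by $B^2$ and satisfies $\langle M'\rangle_t\le4B^2Q_t$. By (7) with $\lambda=1/(8B^2)$,

$$Q_t\le4BG_t+18B^2\ell\qquad\text{for all }t.$$

Next, $\sum_{u<t}d_u=X_t-X_0-M_t$, where $M$ is a martingale with increments bounded by $2B$ and $\langle M\rangle_t=Q_t$. Apply (7) to $M$ and $-M$ with $\lambda=1/(2B\sqrt K)$. Outside the three exceptional events,

$$\Big|\sum_{u<t}d_u\Big|\le2B+\frac{2G_t+9B\ell}{\sqrt K}+2B\ell\sqrt K,$$

which implies the claim. □

*Proof of Theorem 1.* The procedure makes at most $SAN+SDN'$ calls, and $K=O(\kappa^2\ell)$. This gives the bounds on the cost and on $\eta$. For validity, assume the event of Proposition 1. If $\mu$ is a $\delta$-match with vector $W$, then $\|W-\hat V\|\le2\eta$. Consequently, every pair used by $\mu$ satisfies

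$$|\hat\rho_{\hat V}|\le b+4\eta.\tag{8}$$

**Markov sets.** By (8), the sets (3) contain every action used by $\mu$. Every offered pair is regular and satisfies $|\rho_{\hat V}|\le4b+4\eta$. By (1) and Lemma 1, a complying policy satisfies $\|V^\nu-V\|\le4\beta+4\eta H+\eta\le\varepsilon$.

**Similarity of history-dependent sets.** All vectors used by the procedure lie in $\mathcal B$, so

$$|c_t(a)-\hat\rho_{\hat V}(s_t,a)|\le4\eta.\tag{9}$$

Hence every offered pair is regular. Since $v_{t+1}$ is $\mathcal F_t$-measurable,

$$c_t(a_t)-\xi_{v_{t+1}}(s_t,a_t)=r(s_t,a_t)+\gamma\,\mathbb E[v_{t+1}(s_{t+1})\mid\mathcal F_t]-v_t(s_t).\tag{10}$$

Let $\nu$ comply with $\Pi$, and define the stopping time $\tau:=\inf\{t:|L_{t+1}|>\varepsilon/2\}$. By (4), $\nu$ follows $\hat\pi$ at epoch $\tau$ and afterward. Multiply (10) by $\gamma^t\mathbf 1\{t<\tau\}$, sum, and take expectations to obtain

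$$V^\nu(s_0)-\hat V(s_0)=\mathbb E\Big[L_\tau-\sum_{t<\tau}\gamma^t\xi_{v_{t+1}}(s_t,a_t)+\gamma^\tau(V^{\hat\pi}-v_\tau)(s_\tau)\Big].$$

When $\tau=\infty$, $L_\tau$ is the limit of the balance and the last term is zero. Lemma 1 and Proposition 1 bound the three terms by $\varepsilon/2$, $\beta$, and $3\eta$ in expected absolute value. Thus $\|V^\nu-V\|\le\varepsilon/2+\beta+4\eta\le\varepsilon$.

**Coverage of history-dependent sets.** Run $\mu$ without regard to the sets, and compute $v_t$ and $L_t$ along its trajectory. By (8) and (9), all its pairs are regular and $|c_t(a_t)|\le b_t+8\eta\le\varepsilon$. It remains to show that $|L_t|\le\varepsilon/2$ for all $t$.

Put $g_t:=v_t-W$ and $X_t:=\gamma^tg_t(s_t)$, so $|X_t|\le4\eta$. The drift of $X_t$ is

$$d_t=\gamma^t\big[\gamma Pg_{t+1}(s_t,a_t)-g_t(s_t)\big].$$

Since $\rho_W(s_t,a_t)=0$, equation (10) becomes

$$\gamma^tc_t(a_t)=d_t+\gamma^t\xi_{v_{t+1}}(s_t,a_t).\tag{11}$$

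Apply Lemma 1 with $\tau=\infty$ and Proposition 2 with $B=4\eta$. With probability at least $1-4e^{-\ell}\ge1-\alpha/2$, we have $Z\le\beta^2$ and

$$|L_t|\le\frac{2G_t}{\sqrt K}+52\eta\ell\sqrt K+\beta\le\frac{2G_t}{\sqrt K}+\frac\varepsilon5\qquad\text{for all }t.\tag{12}$$

Assume this event and consider the three cases.

*Best.* All charges are nonpositive, so (11) gives $G_t\le|L_t|+\beta$. With $K=16$, inequality (12) yields $|L_t|\le0.42\varepsilon$.

*Control, $S>H$.* Here $\|g_t\|\le2\eta$, so $G_t\le4\eta H$. With $K=H$, inequality (12) yields $|L_t|\le8\eta\sqrt H+\varepsilon/5<\varepsilon/2$.

*Control, $S\le H$.* Since $\|\phi_u\|_2\le2$, we have $\det\Lambda_t/\det\Lambda_0\le(1+4H^2)^S$. There are therefore at most $K$ fits, including the initial one.

The vector $W$ belongs to $\mathcal B$, and $|\hat\rho_W|=|\xi_W|\le b$ along the trajectory. Its objective value in (5) is thus at most $\beta^2/H$, and so is that of the minimizer. Since $\phi_u^\top g_i=(\hat\rho_{v_i}-\hat\rho_W)(s_u,a_u)$, each fit $i$, including $i=0$, satisfies

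$$g_i^\top\Lambda_ig_i\le(16S\eta^2+4\beta^2)/H.$$

Suppose $i$ is the latest fit at index $t$. The eigenvalues of $\Lambda_i^{-1/2}\Lambda_t\Lambda_i^{-1/2}$ are at least $1$ and have product at most $2$, so $\Lambda_t\preceq2\Lambda_i$. Hence the epochs $u$ for which $v_{u+1}$ comes from fit $i$ contribute at most $(32S\eta^2+8\beta^2)/H$ to $\sum_u\gamma^u(\phi_u^\top g_{u+1})^2$. Summing over fits and using Cauchy–Schwarz and $S\le K$,

$$\sum_u\gamma^u|\phi_u^\top g_{u+1}|\le\sqrt{K(32S\eta^2+8\beta^2)}\le6K\eta+3\sqrt K\beta.$$

Now write

$$\gamma^{-u}d_u=\phi_u^\top g_{u+1}+(v_{u+1}-v_u)(s_u)-(\xi_{v_{u+1}}-\xi_W)(s_u,a_u).$$

The middle term is nonzero at most $K$ times and is bounded by $4\eta$. The discounted sum of the absolute values of the last term is at most $2\beta$. Therefore $G_t\le10K\eta+5\sqrt K\beta$, and (12) gives

$$|L_t|\le20\eta\sqrt K+10\beta+\varepsilon/5<\varepsilon/2.$$

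Adding the failure probabilities of the simulation and the trajectory completes the proof. □

### A.2 Lower Bounds

*Proof of Theorem 2.* For $H\ge8$ and $u,u'$ within $1/2$ of $H/2$, direct calculation gives

$$p(u)\ge\frac57,\qquad\frac7{9H}\le1-p(u)\le\frac3{2H},\qquad|p(u)-p(u')|\le\frac{6|u-u'|}{H^2}.$$

The Kullback–Leibler divergence between Bernoulli distributions with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. Thus, one call to a holding action has divergence at most

$$72(u-u')^2/H^3.\tag{13}$$

Let $\mathcal O$ be the complete record of the procedure, including its internal randomness. By the chain rule, the divergence between the laws of $\mathcal O$ in two models is the sum of the per-call divergences, weighted by the expected numbers of calls in the first model (Lattimore and Szepesvári 2020, Lemma 15.1). I also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, where TV is total variation distance.

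**Independent treatments.** For comparison with the best, designate any action as $\pi(x)$. Let model $0$ be the model in Section 5.1. Fix a non-sink state $x$ and an action $a\ne\pi(x)$. In model $1$, let this action hold at $u:=H/2-5\varepsilon$. In both models, $V(x)=H/2$.

Put $T:=\lceil H/8\rceil$. Let $E$ be the event that $a$ is offered after each history $(x,a,x,\dots,x)$ with epoch $t<T$. In either model, the policy that repeats $a$ stays at $x$ through epoch $T-1$ with probability at least $13/16$. Whenever coverage applies to this policy, it forces $\mathbb P(E)\ge7/8$. In particular, $\mathbb P_0(E)\ge7/8$.

On $E$, some complying policy uses $a$ at $x$ for the first $T$ epochs. In model $1$, it loses at least

$$5\varepsilon\big[1-(1-1/u)^T\big]\ge5\varepsilon(1-e^{-1/4})>\varepsilon.$$

Similarity forces $\mathbb P_1(E)\le1/10$, so the divergence from $\mathbb P_0$ to $\mathbb P_1$ is at least $1$. By (13), the expected number of calls at $(x,a)$ in model $0$ is at least $H^3/(1800\varepsilon^2)$. Summing over pairs gives a lower bound of order $SAH^3/\varepsilon^2$ in all four cases.

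The repeating policy is a $5\varepsilon$-match in model $1$. Coverage and similarity therefore conflict in that model if $\delta\ge5\varepsilon$. This proves (a) and (b) whenever $\kappa$ is bounded by an absolute constant. It covers history-dependent sets against the best, and against a control when $k<2^{14}$.

**Switching treatments.** Let $\Pi$ be Markov, with sets $\Pi_t(s)$. Let model $0$ be the switching model, and fix a block. Both benchmarks equal $H/2$ at $x_1$ and $x_2$. The residual $\rho_V$ is $-\gamma\Delta$ for *switch* and zero otherwise. Define

$$F_i:=\sum_{t\ge1}(1-q)q^{t-1}\mathbf 1\{\text{switch}\notin\Pi_t(x_i)\}\in[0,1].$$

A policy that starts at $e_i$ and switches upon reaching $x_i$ is refused with probability at least $\mathbb EF_i$.

Consider a complying policy that starts at $x_1$ and switches whenever it may. It remains in $\{x_1,x_2\}$ at epoch $t$ with probability at least $p(H/2)^t=(q/\gamma)^t$. By (1), its loss is at least

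$$\gamma\Delta\sum_{t\ge1}q^t\,\mathbf 1\{\text{switch}\in\Pi_t(x_1)\cap\Pi_t(x_2)\}\ge\gamma\Delta(H/2-1)(1-F_1-F_2).$$

Since $\gamma\Delta(H/2-1)>2\varepsilon$, similarity requires $F_1+F_2>1/2$ with probability at least $0.9$. Hence $\mathbb E_0F_i\ge0.225$ for some $i$. The policy that switches only at $x_i$ is a $\Delta$-match, so coverage fails if $\delta\ge\Delta$. This proves (b) for Markov sets.

For (a), choose a holding action $a\in\mathcal R(x_{3-i})$. There are at least $D/2$ choices. In model $1$, let this action hold at $H/2+\Delta$. The Bellman equations give $V(x_{3-i})=H/2+\Delta$ and $V(x_i)=H/2$ for either benchmark. Switching at $x_i$ is now tied with the benchmark, because

$$1/2-\gamma\Delta+\gamma(H/2+\Delta)=H/2.$$

The policy that switches at $x_i$, uses $a$ at $x_{3-i}$, and switches nowhere else is thus a $0$-match. Coverage gives $\mathbb E_1F_i\le0.1$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/8$. By (13), the expected number of calls at $(x_{3-i},a)$ in model $0$ is at least $H^3/(2304\Delta^2)$.

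Summing over actions and blocks gives order $SDH^5/\varepsilon^2$. Together with the bound from independent treatments, this proves (a) for Markov sets.

**Staged treatments.** It remains to consider history-dependent sets against a control when $k\ge2^{14}$. Suppose that a valid procedure makes at most $n\le JH^3/(864\Delta^2)$ calls. Draw $\theta$ uniformly from $\{-1,1\}^J$.

Each call depends on at most one coordinate of $\theta$, so the likelihood factors over coordinates even under adaptive sampling. Given $\mathcal O$, the $\theta_j$ are therefore independent. Denote their conditional means by $m_j$. Let $\mathbb P_0$ be the law of $\mathcal O$ when $\theta=0$. Pinsker's inequality and (13) bound the mutual information on both sides:

$$\frac12\,\mathbb E\sum_jm_j^2\le I(\theta;\mathcal O)\le\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\frac{72n\Delta^2}{H^3}\le\frac J{12}.$$

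Let $\mu_\theta$ select $y=z\theta_j$ at $(j,z)$. By (6), it is a $0$-match. Start it at a uniform state of the first layer. The trajectory visits each layer once, so given $\mathcal O$ the triples $(j_t,z_t,y_t)$, $0\le t<k$, are independent. Their joint law $\mathbb Q$ has $(j_t,z_t)$ uniform on its layer and

$$\mathbb E_{\mathbb Q}[y_t\mid j_t,z_t]=z_tm_{j_t}.$$

For any such sequence of triples, let $\tau$ be the first epoch at which $y_t$ is not offered, with $\tau=k$ if there is none. Coverage gives $\mathbb E\,\mathbb Q(\tau<k)\le0.1$. By two applications of Markov's inequality, with probability at least $1/3$,

$$\sum_jm_j^2\le J/2\qquad\text{and}\qquad\mathbb Q(\tau<k)\le0.3.\tag{14}$$

I show that similarity fails whenever (14) holds. Put $\lambda:=1/(4\sqrt k)$. Let $\mathbb Q'$ keep the triples independent and the states uniform, but set

$$\mathbb E_{\mathbb Q'}[y_t\mid j_t,z_t]=z_tm_{j_t}-\lambda(1-m_{j_t}^2).$$

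This mean lies in $[-1,1]$ because $\lambda\le1/2$. By the Bernoulli bound above, each triple contributes at most $\lambda^2$ to $\mathrm{KL}(\mathbb Q'\|\mathbb Q)$. Hence $\mathrm{TV}(\mathbb Q',\mathbb Q)\le1/\sqrt{32}$ and $\mathbb Q'(\tau=k)\ge1/2$.

Let $\nu$ draw its actions according to $\mathbb Q'$ until a drawn action is not offered or the layers end. From that epoch on, it follows the control. This policy complies with $\Pi$. By (1) and (6), the average of $V^\nu-V$ over the first layer is

$$\Delta\,\mathbb E_{\mathbb Q'}\sum_{t<\tau}\gamma^t(y_t-z_t\theta_{j_t})\le2\Delta+\Delta\sum_{t<k}\gamma^t\,\mathbb Q'(\tau\ge t)\,\mathbb E_{\mathbb Q'}[y_t-z_t\theta_{j_t}].$$

The inequality adds the term at $\tau$ when $\tau<k$, at a cost of at most $2\Delta$. It then uses the fact that $\{\tau\ge t\}$ depends only on earlier triples.

Since $z_t$ is a uniform sign, the last expectation equals $-(\lambda/w)\sum_j(1-m_j^2)$, where the sum runs over layer $t$. This holds for every value of $\theta$. Using $\gamma^k\ge7/8$, (14), and $\sqrt k\ge128$, the average is at most

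$$2\Delta-\Delta\cdot\frac78\cdot\frac12\cdot\frac{\lambda k}{2}=2\Delta-\frac{7\Delta\sqrt k}{128}\le-\frac{5\Delta\sqrt k}{128}=-\frac54\varepsilon.$$

Similarity thus fails with probability at least $1/3$ on average over $\theta$, a contradiction. Therefore $n>JH^3/(864\Delta^2)$, which has order $S\min\{S,H\}H^3/\varepsilon^2$. Together with the bound from independent treatments, this proves (a).

For (b), fix the single model with parameter zero. For every sign vector $\theta'$, the policy $\mu_{\theta'}$ is a $\Delta$-match, with $W(j,z)=H/2+z\theta'_j\Delta$ and $W=V$ elsewhere. If $\delta\ge\Delta$, average the coverage guarantee over uniform $\theta'$. This gives (14), with all $m_j=0$, with probability at least $2/3$. The same policy $\nu$ then violates similarity, regardless of what the procedure knows about the model. □
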